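# Sharp conditions for the equivalence of convex and unconstrained regression estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birke and Dette estimate a convex regression function $m$ by rearranging the derivative of a kernel estimate and integrating. Their main theorem gives sufficient conditions for the result to agree with the kernel estimate up to $o_p((nh)^{-1/2})$. We find necessary and sufficient conditions for Nadaraya-Watson and local polynomial estimates with smooth kernels and a bandwidth $h\to0$ such that $nh^3/\log n\to\infty$. Suppose that the errors have finite variance, that $m$ is continuously differentiable with $m''(x)>0$ at one interior point $x$, and that the integration starts at an endpoint. Then equivalence at $x$ holds if and only if $nh^5\to\infty$ and $nhb^4\to0$, where $b$ is the bandwidth of the rearrangement. For $b=0$ the two estimates are equal at $x$ with probability $1-O(1/(nh^5))$. If $nh^5\not\to\infty$, no convex estimate whatsoever is equivalent to the kernel estimate on a set of positive measure. Under standard smoothness conditions we also characterize the admissible initial points and give an exact criterion for the estimate averaged over these points. For strongly convex $m\in C^2$, kernels of order at least three and finite fourth moments, we determine the bandwidth threshold for uniform equivalence, including its constant.

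AMS Subject classification: 62G08, 62G20

Keywords and Phrases: convex regression, nondecreasing rearrangement, asymptotic equivalence, local polynomial estimate, critical bandwidth

## 1 Introduction

Convexity of a regression function is often known in advance, for instance for cost functions and option prices. The classical estimate in this situation is obtained by least squares and is piecewise linear [see Hildreth (1954) and Groeneboom, Jongbloed and Wellner (2001)]. A smooth alternative is due to Birke and Dette (2005), who apply the rearrangement of Dette, Neumeyer and Pilz (2006) to the derivative of a kernel estimate $\hat m$ and integrate from an initial point $u_0$. Their Theorem 2.1 asserts that this changes $\hat m(x)$ only by $o_p((nh)^{-1/2})$ if $m''(x)>0$. It assumes a strictly convex $m\in C^3$, finite fourth moments and five conditions on the bandwidths. The method was later applied to densities and option prices [see Birke (2009) and Birke and Pilz (2009)].

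The closest result for another convex estimate is that of Anevski and Hössjer (2006), who derive pointwise limit laws for the greatest convex minorant of a kernel estimate. The order $h\asymp n^{-1/5}$ is critical there as well, so this exponent is not new in itself. Contraction properties of the convex minorant are used by Aguilera, Forzani and Morin (2010) and Chen et al. (2021). For monotone functions, sufficient conditions for the equivalence of corrected and uncorrected estimates are given by Mammen (1991) and Westling, van der Laan and Carone (2020). Monotone rearrangements without a second bandwidth are studied by Neumeyer (2007) and Anevski and Fougères (2019). Dette, Kroll and Volgushev (2026) show, for histograms and copulas, that a flat target produces an additional centering term.

This paper determines exactly when the equivalence holds. For the smoothers described in Section 2, with $nh^3/\log n\to\infty$, we prove the following.

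* Let $m\in C^1$, $m''(x)>0$ and $u_0\in\{0,1\}$. Equivalence at $x$ holds if and only if $nh^5\to\infty$ and $nhb^4\to0$, where $b$ is the second bandwidth. Two moments suffice, and $m$ may be affine away from $x$. For $nh^5\to\infty$ the $o_p$-term is replaced by its exact leading term, and by equality with high probability if $b=0$.
* If $nh^5\not\to\infty$, every convex estimate fails to be equivalent to $\hat m$ at almost every point. If $m$ is smooth and the bias does not dominate (condition (S) below), the same is true at almost every zero of $m''$. Under (S), therefore, no convex estimate improves on the rearrangement in this respect. We know of no earlier converse of this kind.
* Under (S) we obtain an exact criterion for the averaged estimate, which Birke and Dette recommend but which their theorem does not cover. We also treat zeros of $m''$ of finite order for local linear smoothing, and uniform equivalence for strongly convex $m$.

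The proofs replace the Taylor expansion of the quantile map by an exact formula for the difference of the two estimates. It rests on the well-known variational representation of integrated quantiles [see Rockafellar and Uryasev (2000)]. The nonnegative remainder which appears is an analogue of the Vervaat process [see Gribkova, Wang and Zitikis (2025)]. Section 2 contains the main results, Section 3 the extensions and Section 4 two examples. The proofs are collected in the Appendix.

## 2 Convex estimation and first order equivalence

We observe

$$Y_i=m(X_i)+\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,n. \tag{2.1}$$

The $X_i$ are i.i.d. with density $f$ on $[0,1]$, and $f$ and $\sigma$ are continuous and positive. The $\varepsilon_i$ are i.i.d., independent of the design, with mean $0$ and variance $1$. Throughout, $m$ is convex and continuously differentiable on $[0,1]$. The nonrandom bandwidths $h$ and $b$ (called $h_r$ and $h_d$ by Birke and Dette) satisfy

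$$h\to0,\qquad nh^3/\log n\to\infty,\qquad 0\le b\to0. \tag{2.2}$$

Put $\tau^2=\sigma^2/f$ and $I_h=[2h,1-2h]$. The unconstrained estimate $\hat m$ is one of the following.

**(LP)** The local polynomial estimate of degree $p\ge1$. Its weight function $K_r\in C^3(\mathbb R)$ is a symmetric density which is positive exactly on $(-1,1)$. We write $K$ for the equivalent kernel [see Fan and Gijbels (1996)]. For $p=1$ we have $K=K_r$.

**(NW)** The Nadaraya-Watson estimate $\sum_i\mathcal K_h(v,X_i)Y_i/\sum_i\mathcal K_h(v,X_i)$ with a boundary corrected kernel of order three. In this case we assume $f\in C^2$ and the following.

* $\mathcal K_h\in C^3([0,1]^2)$ vanishes for $|v-y|\ge h$, and its partial derivatives of total order $\nu\le3$ are $O(h^{-\nu-1})$.
* $\int_0^1\mathcal K_h(v,y)(y-v)^jdy$ equals $1,0,0$ for $j=0,1,2$.
* $\mathcal K_h(v,y)=h^{-1}K((v-y)/h)$ for $v\in I_h$, where $K\in C^3(\mathbb R)$ is supported in $[-1,1]$.

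Let $K_d$ be a symmetric density on $[-1,1]$ and $\kappa_2=\frac12\int u^2K_d(u)du$. Let $Z,Z'$ be independent with density $K_d$. The symbols $P_Z$ and $E_Z$ refer to these variables only. The estimate of Birke and Dette is

$$\hat m_C(x,u_0)=\hat m(u_0)+\int_{u_0}^x\hat\psi^{-1}(t)\,dt,\qquad \hat\psi(z)=\int_0^1P_Z\big(\hat m'(v)+bZ\le z\big)\,dv, \tag{2.3}$$

where $\hat\psi^{-1}$ is the quantile function. We allow $b=0$ and $u_0\in\{0,1\}$. An estimate $\tilde m$ is called *equivalent at $x$* if

$$\tilde m(x)-\hat m(x)=o_p\big((nh)^{-1/2}\big). \tag{2.4}$$

Define $\rho_b(y)=E_Z(bZ-y)_+$ and

$$D(x)=\min_{z\in\mathbb R}\int_0^1\rho_b\big(\operatorname{sgn}(v-x)(\hat m'(v)-z)\big)\,dv\ \ge0 . \tag{2.5}$$

Lemma A.1 shows that $D(0)=D(1)=0$ and

$$\hat m_C(x,u_0)=\hat m(x)-D(x)+D(u_0). \tag{2.6}$$

For $b=0$, the term $D(x)$ vanishes as soon as $\hat m'$ stays below $\hat m'(x)$ to the left of $x$ and above it to the right. Convexity of $\hat m$ is not needed. Over a distance $h$ the function $m'$ increases by about $m''(x)h$, while the noise in $\hat m'$ has order $(nh^3)^{-1/2}$. This explains the role of $nh^5$ in our main result. We write $\bar m=E(\hat m\mid X_1,\dots,X_n)$.

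**Theorem 2.1.** *Let $x\in(0,1)$ be a point at which $m''(x)$ exists and is positive. Let $u_0$ be another such point or an endpoint of $[0,1]$.*

*(a) If $nh^5\to\infty$, then*

$$\hat m_C(x,u_0)-\hat m(x)=\kappa_2b^2\Big(\frac1{m''(u_0)}-\frac1{m''(x)}\Big)+o_p(b^2),$$

*where $1/m''(u_0)$ is omitted if $u_0\in\{0,1\}$. For $b=0$ the assertion is that*

$$P\big(\hat m_C(x,u_0)\ne\hat m(x)\big)=O\big(1/(nh^5)\big).$$

*(b) For $u_0\in\{0,1\}$, the estimate $\hat m_C(\cdot,u_0)$ is equivalent at $x$ if and only if*

$$nh^5\to\infty\qquad\text{and}\qquad nhb^4\to0. \tag{2.7}$$

*(c) If $nh^5\to\gamma^2$ with $0<\gamma<\infty$ and $b\sqrt{nh^3}\to\beta\in[0,\infty)$, then*

$$\sqrt{nh}\,\big(\hat m_C(x,0)-\bar m(x)\big)\xrightarrow{\mathcal D}\tau(x)G(0)-\min_z\int_{\mathbb R}\rho_\beta\big(\operatorname{sgn}(t)(y(t)-z)\big)\,dt .$$

*Here $y(t)=\gamma m''(x)t+\tau(x)G'(t)$, $G(t)=\int K(t-u)\,dB(u)$, and $B$ is a two-sided Brownian motion.*

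The next result shows that the restrictions $nh^5\to\infty$ and $m''(x)>0$ cannot be avoided by choosing another method. Its second part uses a smoothness condition. For $k=3$ this is the condition imposed by Birke and Dette.

**(S)** $m\in C^k[0,1]$ and $nh^{2k+1}=O(1)$, where $k=3$ in case (NW) and $k\in\{3,\dots,p+1\}$ in case (LP).

**Theorem 2.2.** *Let $\tilde m$ be any sequence of estimates with convex paths, possibly depending on $m$. Let $\mathcal E$ be the set of points of $(0,1)$ at which it is equivalent.*

*(a) If $nh^5\not\to\infty$, then $\mathcal E$ has Lebesgue measure zero.*

*(b) If (S) holds, then $\mathcal E\cap\{m''=0\}$ has Lebesgue measure zero.*

*Consequently, if (S) holds and $nhb^4\to0$, then $\hat m_C(\cdot,0)$ is equivalent at almost every point of $\mathcal E$.*

This theorem concerns closeness to $\hat m$ and is not a lower bound for the risk. Together with Theorem 2.1, it leads to the exact range of validity of the original conclusion.

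**Corollary 2.3.** *Let (S) hold with $k=3$, let $m$ not be a polynomial of degree at most two, and let $u_0\in[0,1]$. Then $\hat m_C(\cdot,u_0)$ is equivalent at every $x\in(0,1)$ with $m''(x)>0$ if and only if (2.7) holds and*

$$u_0\in\{0,1\}\qquad\text{or}\qquad m''(u_0)>0. \tag{2.8}$$

*If (2.7) holds and (2.8) fails, then $\sqrt{nh}(\hat m_C(x,u_0)-\hat m(x))\to+\infty$ in probability at every such $x$.*

**Remark 2.4.** We refer to the version of Birke and Dette's paper dated July 2005. Its conditions (2.11.c) and (2.11.d) imply $nh^4b^2\to0$, which contradicts (2.11.e). This appears to be a misprint. The bound for the term $B_n^{(1.1.2)}$ in their proof requires $(\log h^{-1})^{3/2}=o(nh^5b)$ instead. With this reading, their conditions imply $nh^{13/2}\to\infty$, $nh^7=O(1)$ and (2.7).

In contrast, Theorem 2.1 allows every $h\to0$ with $nh^5\to\infty$ and puts no lower bound on $b$. Corollary 2.3 also shows that their words "any $u_0\in(0,1)$" need the qualification (2.8). The strictly convex function $(x-\frac12)^4$ with $u_0=\frac12$ is a counterexample.

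**Remark 2.5.** By Lemma A.3, equivalence at $x$ implies

$$\sqrt{nh}\big(\hat m_C(x,u_0)-\bar m(x)\big)\xrightarrow{\mathcal D}\mathcal N\Big(0,\tau^2(x)\int K^2\Big).$$

Asymptotic normality therefore holds in the setting of Theorem 2.1 throughout the range (2.7).

## 3 Further discussion

To avoid choosing $u_0$, Birke and Dette propose $\hat m_C(x)=\int_0^1\hat m_C(x,u)\,du$. By (2.6),

$$\hat m_C(x)=\hat m(x)-D(x)+\|D\|_1,$$

so this estimate is affected by a lack of curvature anywhere in $[0,1]$. The effect is measured by

$$Q(y)=\big|\{(v,w)\in[0,1]^2:\ v<w,\ m'(w)-m'(v)\le y\}\big|,$$

where $|\cdot|$ denotes Lebesgue measure. Note that $\|D\|_1$ is also the $L^1$-distance between $\hat m_C(\cdot,0)$ and $\hat m$.

**Theorem 3.1.** *Assume (S) and put $a=\max\{(nh^3)^{-1/2},b\}$.*

*(a) We have $\|D\|_1=O_p(aQ(a))$. Moreover, $\|D\|_1=o_p((nh)^{-1/2})$ if and only if*

$$\sqrt{nh}\,aQ(a)\to0. \tag{3.1}$$

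*If (3.1) fails, then $\|D\|_1$ is not $o_p(aQ(a))$.*

*(b) Suppose that $m$ is not a polynomial of degree at most two. Then $\hat m_C$ is equivalent at every $x\in(0,1)$ with $m''(x)>0$ if and only if (3.1) holds.*

If $\int_0^1 1/m''<\infty$, the image of Lebesgue measure under $m'$ has a square integrable density. Then $Q(y)\asymp y$ as $y\to0$, and (3.1) reduces to (2.7).

Theorem 2.2 says nothing about an individual zero of $m''$. For the local linear estimate, zeros of finite order can be treated exactly.

**Theorem 3.2.** *Consider (LP) with $p=1$. Suppose that, for some $x\in(0,1)$, $\alpha\ge1$ and $c_x>0$,*

$$m'(x+t)-m'(x)=c_x\operatorname{sgn}(t)|t|^\alpha(1+o(1)),\qquad t\to0. \tag{3.2}$$

*Then $\hat m_C(\cdot,0)$ is equivalent at $x$ if and only if $nh^{2\alpha+3}\to\infty$ and $nh^{3-2\alpha}b^4\to0$.*

Uniform equivalence costs a logarithmic factor.

**Theorem 3.3.** *Let $m\in C^2[0,1]$, $\min m''>0$ and $E\varepsilon_1^4<\infty$. In case (LP) let $p\ge2$. Put*

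$$\Gamma=2\int(K'')^2\ \max_{x\in[0,1]}\frac{\sigma^2(x)}{f(x)m''(x)^2}.$$

*(a) If $\liminf nh^5/\log h^{-1}>\Gamma$, there is a constant $C$ such that, with probability tending to one,*

$$\sup_{x,u_0\in[0,1]}|\hat m_C(x,u_0)-\hat m(x)|\le Cb^2 .$$

*(b) If $\limsup nh^5/\log h^{-1}<\Gamma$, there is a constant $c>0$ such that, with probability tending to one,*

$$\inf_{\phi\ \mathrm{convex}}\|\phi-\hat m\|_\infty\ge c\Big(\frac{\log h^{-1}}{nh}\Big)^{1/2}.$$

Part (a) holds because $\hat m$ is then itself convex. It is in the spirit of earlier work on spurious modes and inflection points [see Mammen, Marron and Fisher (1992) and Riedel (1997)]. Part (b) shows that Theorem 2.1 cannot be obtained in this way. If $nh^5\to\infty$ slowly, $\hat m$ is not uniformly equivalent to any convex estimate. For $b=0$ it nevertheless equals $\hat m_C(\cdot,0)$ at any given point with probability tending to one.

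## 4 Examples

### 4.1 One point of zero curvature

Let $m(x)=(x-\frac12)^{\alpha+1}$ with odd $\alpha\ge3$, and assume (S). The numbers $p_j$ in (5.10) below satisfy $p_j\le Cy^{1/\alpha}(1+|j|)^{1/\alpha-1}$ and $p_0\asymp y^{1/\alpha}$. Hence $Q(y)\asymp y^{2/\alpha}$. For $b=0$, the averaged estimate is therefore equivalent at all interior points $x\ne\frac12$ if and only if $nh^{\alpha+3}\to\infty$.

Now take $h\asymp n^{-1/7}$. For $\alpha=3$, condition (3.1) means $b=o(h^{9/5})$, which excludes the choice $b=h^{8/5}$ used by Birke and Dette. For $\alpha\ge5$ no choice of $b$ works. The estimate $\hat m_C(\cdot,0)$ is equivalent at all these points, for every $\alpha$, whenever $b=o(h^{3/2})$.

### 4.2 An affine piece

Let $m(x)=(x-\frac12)_+^4$, $h\asymp n^{-1/7}$ and $b=0$, and use (NW), or (LP) with $p\ge2$. Here $Q\ge\frac18$. Fix $x\in(\frac12,1)$. The difference between the averaged estimate and $\hat m(x)$ is $O_p(n^{-2/7})$ and not $o_p(n^{-2/7})$, whereas the stochastic error of $\hat m(x)$ has order $n^{-3/7}$. On the other hand, $\hat m_C(x,0)=\hat m(x)$ with probability $1-O(n^{-2/7})$. For inference at points of positive curvature, both examples favor starting the integration at an endpoint.

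## 5 Appendix: Proofs

We write $g=\hat m'$, $e=\hat m-\bar m$ and

$$s=(nh^3)^{-1/2},\qquad\text{so that}\qquad sh=(nh)^{-1/2}.$$

Further, $\Delta_r\phi(v)=\phi(v+r)-2\phi(v)+\phi(v-r)$, and $c,C$ are positive constants which may change from line to line. The function $\rho_b$ is convex and nonincreasing, vanishes on $[b,\infty)$ and satisfies $\rho_b(y)\ge(-y)_+$. We begin with a deterministic result.

**Lemma A.1.** *The identity (2.6) holds, and $D(0)=D(1)=0$. For $0<\delta\le\min(x,1-x)$,*

$$D(x)\le\int_0^1\rho_b\big(\operatorname{sgn}(v-x)(g(v)-g(x))\big)\,dv, \tag{5.1}$$

$$D(x)\ge2\int_0^\delta\rho_b\Big(\frac{g(x+r)-g(x-r)}2\Big)dr\ge\int_0^\delta\big(g(x-r)-g(x+r)\big)_+dr. \tag{5.2}$$

*Moreover,*

$$\|D\|_1=\iint_{v<w}E_Z\big(g(v)-g(w)+b(Z-Z')\big)_+\,dv\,dw. \tag{5.3}$$

*Proof.* The function $\hat\psi$ is the distribution function of the bounded variable $V=g(U)+bZ$, where $U$ is uniform on $[0,1]$ and independent of $Z$. Hence

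$$\int_0^1\rho_b(g-z)=E(z-V)_+=\int_0^1(z-\hat\psi^{-1})_+\ge\int_0^x(z-\hat\psi^{-1}),$$

with equality if $z$ is an $x$-quantile of $V$. Add $\int_0^x(g-z)$ to both sides and use $y+\rho_b(y)=\rho_b(-y)$, which follows from the symmetry of $Z$. This gives

$$D(x)=\int_0^x(g-\hat\psi^{-1})$$

and thus (2.6). Clearly $D(0)=0$, and $D(1)=0$ because $EV=\int_0^1g$.

The choice $z=g(x)$ in (2.5) gives (5.1). Pairing $x+r$ with $x-r$ and using the convexity of $\rho_b$ gives (5.2). Finally, if $V'$ is an independent copy of $V$, then

$$\int_0^1\!\!\int_0^x\hat\psi^{-1}(t)\,dt\,dx=\tfrac12E\min(V,V')=\iint_{v<w}E_Z\min\{g(v)+bZ,\ g(w)+bZ'\}\,dv\,dw .$$

Subtracting this from $\iint_{v<w}E_Z(g(v)+bZ)\,dv\,dw$ yields (5.3). □

Put $\eta=(\log n/(nh))^{1/2}$, and let $P_n$ and $P_X$ be the empirical and the true design distribution. Let $\Omega_n$ be the event that $|P_n(I)-P_X(I)|\le C_0h\eta$ for all intervals $I$ of length at most $2h$. Bernstein's inequality on a grid of mesh $1/n$ gives $P(\Omega_n^c)=O(1/n)$ if $C_0$ is large. On $\Omega_n$ each such interval contains $O(nh)$ design points. If $\varphi$ vanishes outside such an interval, integration by parts gives

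$$\Big|\int\varphi\,d(P_n-P_X)\Big|\le Ch\eta\,\big(\|\varphi\|_\infty+\text{total variation of }\varphi\big). \tag{5.4}$$

Unless stated otherwise, we argue conditionally on a design in $\Omega_n$ and take $n$ large. All bounds are uniform over these designs, so the conclusions also hold unconditionally.

### 5.1 Proof of Theorems 2.1 and 3.2

We need three lemmas, which are proved in Sections 5.2–5.4. Write $\hat m=\sum_iW_iY_i$, where $\sum_iW_i=1$. Put $\bar\phi=\sum_iW_i\phi(X_i)$ and $\ell_j(v)=\sum_iW_i(v)(X_i-v)^j$.

**Lemma A.2.** *(a) We have $W_i(v)=0$ for $|v-X_i|\ge h$, and $|W_i^{(\nu)}|\le C/(nh^{\nu+1})$ for $\nu\le3$. For $\nu\le2$, uniformly in $i$ and $v\in I_h$,*

$$nh^{\nu+1}f(v)W_i^{(\nu)}(v)-K^{(\nu)}((v-X_i)/h)\to0 .$$

*(b) In case (LP), $\ell_1=0$. In case (NW), $\|\ell_1'\|_\infty+\|\ell_1''\|_\infty\to0$. For $\phi\in C^1[0,1]$,*

$$|\bar\phi'(v)-\phi'(v)|\le C\sup_{|w-v|\le h}|\phi'(w)-\phi'(v)|+|\phi'(v)|\,\|\ell_1'\|_\infty. \tag{5.5}$$

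*(c) Under (S), $\|\bar m'-m'\|_\infty=O(s)$. Under the assumptions of Theorem 3.3, $\|\bar m''-m''\|_\infty\to0$.*

**Lemma A.3.** *(a) For every interval $I\subset[0,1]$ of length at most $2h$ and $\nu=1,2$, we have $E\sup_I|e^{(\nu)}|^2\le Cs^2h^{2-2\nu}$. For every $x$,*

$$E\sup_{v\ne x}\Big|\frac{e'(v)-e'(x)}{v-x}\Big|^2\le\frac C{nh^5}. \tag{5.6}$$

*(b) For $\mu,\nu\le2$, uniformly in $v,w\in I_h$,*

$$nh^{\mu+\nu+1}\operatorname{Cov}\big(e^{(\mu)}(v),e^{(\nu)}(w)\big)=\tau^2(v)\int K^{(\mu)}(u)K^{(\nu)}\Big(u+\frac{w-v}h\Big)du+o(1).$$

*For $x\in(0,1)$ and $T>0$, the process $\sqrt{nh}\,e(x+h\,\cdot)$ converges weakly to $\tau(x)G$ in $C^1[-T,T]$.*

*(c) For all $\epsilon,R>0$ there is a $q>0$ such that, for large $n$,*

$$P\big(e'(v)-e'(w)>Rs\big)\ge q\quad\text{if } v,w\in I_h,\ |v-w|\ge\epsilon h,$$

$$P\big(\Delta_he(v)<-Rsh\big)\ge q\quad\text{if } v\pm h\in I_h .$$

For the rest of this subsection assume (3.2), where either $\alpha=1$ and $c_x=m''(x)$, or $\alpha>1$ and $\hat m$ is local linear. Define

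$$M(t)=\int K(u)\operatorname{sgn}(t-u)|t-u|^\alpha du,\qquad H(v)=c_xh^\alpha M\Big(\frac{v-x}h\Big).$$

If $\alpha=1$, then $M(t)=t$. If $\alpha>1$, then $K$ is a symmetric density. In both cases $M$ is odd, $M'$ is continuous and positive, and $M(t)/t^\alpha\to1$ as $t\to\infty$. Therefore

$$|H(v)|\asymp\max\{h^{\alpha-1}|v-x|,\ |v-x|^\alpha\}. \tag{5.7}$$

**Lemma A.4.** *There is a $c_0>0$ such that, for large $n$, the ratio $(\bar m'(v)-\bar m'(x))/H(v)$ is at least $c_0$ for all $v\ne x$. For every $\epsilon>0$ there is a $\delta>0$ such that, for large $n$, this ratio lies in $[1-\epsilon,1+\epsilon]$ whenever $0<|v-x|\le\delta$.*

*Step 1: the case $nh^{2\alpha+3}\to\infty$.* By (5.6) and (5.7), the variable $\sup_{v\ne x}|e'(v)-e'(x)|/|H(v)|$ has second moment $O(1/(nh^{2\alpha+3}))$. Fix $\epsilon\in(0,\frac14)$ and take $\delta\le\min(x,1-x)$ from Lemma A.4. With probability $1-O(1/(nh^{2\alpha+3}))$, the ratio $(g(v)-g(x))/H(v)$ is then at least $c_0/2$ for all $v\neq x$, and it lies in $[1-2\epsilon,1+2\epsilon]$ for $0<|v-x|\le\delta$.

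For $|v-x|>\delta$ we have $|H(v)|\ge c\delta^\alpha$. Since $b\to0$, these points contribute neither to (5.1) nor to the integral $\Phi$ below. Thus (5.1) and (5.2) give, on the same event,

$$\Phi(1+2\epsilon)\le D(x)\le\Phi(1-2\epsilon),\qquad\Phi(\lambda)=\int_{\mathbb R}\rho_b(\lambda|H(v)|)\,dv. \tag{5.8}$$

For $\alpha=1$,

$$\Phi(\lambda)=\frac{E_Z[(bZ)_+^2]}{\lambda m''(x)}=\frac{\kappa_2b^2}{\lambda m''(x)} .$$

We apply (5.8) at $x$, and also at $u_0$ if it is an interior point. Since $\epsilon$ is arbitrary, (2.6) gives Theorem 2.1(a), including the statement for $b=0$.

For general $\alpha$, we have $\rho_b\le b$ on $[0,b]$ and $\rho_b\ge cb$ on $[0,cb]$. With $\theta=b/h^\alpha$, it follows from (5.7) that

$$\sqrt{nh}\,\Phi(\lambda)\asymp\sqrt{nh^{2\alpha+3}}\,\min\{\theta^2,\theta^{1+1/\alpha}\}.$$

The right-hand side can tend to zero only if $\theta\to0$. Hence it tends to zero if and only if $nh^{2\alpha+3}\theta^4=nh^{3-2\alpha}b^4\to0$.

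*Step 2: necessity of $nh^{2\alpha+3}\to\infty$.* We use an elementary fact, which follows from Fubini's theorem and the bound $EF\le q/2+P(F\ge q/2)$ for $0\le F\le1$.

**(F)** Let events be indexed by a set of finite positive measure, and let each have probability at least $q$. Then, with probability at least $q/2$, a fraction at least $q/2$ of them occur.

Suppose that $nh^{2\alpha+3}$ is bounded along a subsequence, that is, $h^\alpha=O(s)$. By Lemma A.4, $\bar m'(x+r)-\bar m'(x-r)\le Cs$ for $0\le r\le h$. Lemma A.3(c) then gives

$$P\big(g(x-r)-g(x+r)>s\big)\ge q\qquad\text{for } h/2\le r\le h .$$

By (F) and (5.2), $D(x)\ge qsh/4$ with probability at least $q/2$. Equivalence therefore fails. Together with Step 1 this proves Theorem 2.1(b) and Theorem 3.2.

*Step 3: the critical case.* Let $\alpha=1$ and $y_n(t)=(g(x+th)-\bar m'(x))/s$. A change of variables in (2.5) gives

$$\sqrt{nh}\,D(x)=\min_z\int_{-x/h}^{(1-x)/h}\rho_{b/s}\big(\operatorname{sgn}(t)(y_n(t)-z)\big)\,dt .$$

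We have $h/s\to\gamma$ and $b/s\to\beta$. By Lemmas A.3(b) and A.4, the pair $(\sqrt{nh}\,e(x),y_n)$ converges weakly to $(\tau(x)G(0),y)$ in $\mathbb R\times C[-T,T]$ for every $T$. It remains to truncate the integral, as is usual for limit laws of this type [see Anevski and Hössjer (2006)].

By Lemma A.4, $\operatorname{sgn}(t)Ey_n(t)\ge2c_1|t|$ for all $t$ and some $c_1>0$, and $Ey_n$ is bounded on $[-1,1]$. By Lemma A.3(a),

$$P\big(|e'(x+th)|/s>R+c_1|t|\text{ for some }t\big)\le C\sum_{j\ge0}(R+c_1j)^{-2}=O(1/R).$$

For large $R$ we therefore have, with probability $1-O(1/R)$,

$$\operatorname{sgn}(t)y_n(t)\ge c_1|t|-R\ \text{ for all }t,\qquad |y_n|\le2R\ \text{ on }[-1,1]. \tag{5.9}$$

The same holds for $y$, because $G'$ is stationary and $E\sup_{[0,1]}|G'|^2<\infty$.

Under (5.9) the integral at $z=0$ is at most a constant $C_R$. For any $z$, its part over $[-1,1]$ is at least $|z|-2R$. Only $|z|\le C_R+2R$ is thus relevant, and for these $z$ the integrand vanishes outside an interval $[-T,T]$ with $T=T(R)\ge1$. Truncation to $[-T,T]$ therefore leaves the minimum unchanged, both for $y_n$ and for $y$.

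The truncated minimum is continuous in the path and in $\beta$, since $|\rho_\beta(u)-\rho_{\beta'}(u')|\le|u-u'|+|\beta-\beta'|$. We apply the continuous mapping theorem and let $R\to\infty$. In view of (2.6), this proves Theorem 2.1(c). □

### 5.2 Proof of Lemma A.2

In case (LP) let $U(u)=(1,u,\dots,u^p)^T$ and $S(v)=(nh)^{-1}\sum_i(UU^TK_r)((v-X_i)/h)$. Then

$$W_i(v)=(nh)^{-1}U(0)^TS(v)^{-1}(UK_r)((v-X_i)/h).$$

By (5.4), uniformly in $v$,

$$S(v)=f(v)\int_{(v-1)/h}^{v/h}UU^TK_r+o(1).$$

The range of integration contains $[0,1]$ or $[-1,0]$, so $S^{-1}$ is uniformly bounded. Counting design points gives $S^{(\nu)}=O(h^{-\nu})$ for $\nu\le3$. For $\nu=1,2$ and $v\in I_h$, (5.4) gives

$$h^\nu S^{(\nu)}(v)=f(v)\int(UU^TK_r)^{(\nu)}+o(1)=o(1).$$

Leibniz' rule now yields (a), with $K=U(0)^T(\int UU^TK_r)^{-1}UK_r$. Polynomials of degree at most $p$ are reproduced, so $\ell_1=0$.

In case (NW), part (a) follows in the same way from $S(v)=n^{-1}\sum_i\mathcal K_h(v,X_i)=f(v)+o(1)$. For $j=1,2$ and $\nu\le2$ we have $(S\ell_j)^{(\nu)}(v)=\int\varphi\,dP_n$, where

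$$\varphi(y)=\partial_v^\nu\big[\mathcal K_h(v,y)(y-v)^j\big].$$

The supremum and the variation of $\varphi$ are $O(h^{j-\nu-1})$. Differentiating the moment conditions shows that $\varphi$ is orthogonal on $[0,1]$ to polynomials of degree at most $2-j$. A Taylor expansion of $f$ therefore gives $\int\varphi f=O(h^{3-\nu})$. By (5.4) and Leibniz' rule,

$$\|\ell_j^{(\nu)}\|_\infty=O(h^{3-\nu}+h^{j-\nu}\eta).$$

Since $\eta/h\to0$ by (2.2), the assertion about $\ell_1$ follows.

In both cases $\sum_i|W_i^{(\nu)}|=O(h^{-\nu})$. Splitting $\phi$ into its tangent at $v$ and a remainder proves (5.5).

For (c), let $\pi$ be the Taylor polynomial of $m$ at $v$, of degree $k-1$ for the first assertion and of degree $2$ for the second. The remainder contributes $O(h^{k-1})=O(s)$ to $\bar m'(v)$ in the first case, and $o(1)$ to $\bar m''(v)$ in the second. For (LP), $\bar\pi=\pi$. For (NW), $\bar\pi-\pi=\pi'\ell_1+\pi''\ell_2/2$. This function has second derivative $O(h+\eta/h)=o(1)$. Its first derivative is $O(h^2+\eta)$, which is $O(s)$ if $nh^7=O(1)$. □

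### 5.3 Proof of Lemma A.3

By Lemma A.2(a), $E|e^{(\nu)}(v)|^2\le Cs^2h^{2-2\nu}$ for $\nu\le3$. The first assertion in (a) follows by applying

$$\sup_I\phi^2\le\frac2{|I|}\int_I\phi^2+2|I|\int_I(\phi')^2$$

to $\phi=e^{(\nu)}$ on an interval of length $2h$. The supremum in (5.6) is at most

$$\sup_{|v-x|\le h}|e''(v)|^2+\sum_{j\ge1}(jh)^{-2}\sup_{jh\le|v-x|\le(j+1)h}|e'(v)-e'(x)|^2 .$$

This has expectation $O(s^2/h^2)=O(1/(nh^5))$.

The covariance in (b) equals $\sum_iW_i^{(\mu)}(v)W_i^{(\nu)}(w)\sigma^2(X_i)$ and vanishes for $|v-w|\ge2h$. Its expansion follows from Lemma A.2(a) and (5.4). The coefficients of the $\varepsilon_i$ in $\sqrt{nh^{2\nu+1}}\,e^{(\nu)}(v)$ are $O((nh)^{-1/2})$. Lindeberg's theorem therefore gives convergence of the finite dimensional distributions. Tightness in $C^1[-T,T]$ follows from (a) and the Arzelà-Ascoli theorem.

For (c), note that $K$ is nonzero and has compact support. Hence

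$$\inf_{|t|\ge\epsilon}\|K'-K'(\cdot+t)\|_2>0\qquad\text{and}\qquad\|\Delta_1K\|_2>0 .$$

By (b), the variances of $(e'(v)-e'(w))/s$ and $\Delta_he(v)/(sh)$ are bounded away from zero. By Lindeberg's theorem, the standardized variables are asymptotically normal along every sequence of admissible points. This proves (c). □

### 5.4 Proof of Lemma A.4

Let $\phi$ be $m$ minus its tangent at $x$. The tangent contributes $m'(x)(\ell_1'(v)-\ell_1'(x))$ to $\bar m'(v)-\bar m'(x)$. This term is zero in case (LP). In case (NW), where $\alpha=1$, it is $o(|H(v)|)$ uniformly in $v$. It is therefore enough to study $(\bar\phi'(v)-\bar\phi'(x))/H(v)$. We distinguish three ranges.

First let $v=x+th$ with $|t|\le T$, where $T$ is fixed. By (3.2), $\phi(x+u)\sim c_x|u|^{\alpha+1}/(\alpha+1)$ as $u\to0$. Lemma A.2(a) and (5.4) give, uniformly in $t$,

$$h^{1-\alpha}\bar\phi''(x+th)\to c_x\int K''(t-u)\frac{|u|^{\alpha+1}}{\alpha+1}\,du=c_xM'(t).$$

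Since $M'>0$, we obtain $\bar\phi''/H'\to1$ uniformly in this range. By integration, the ratio tends to $1$ uniformly there.

Next let $Th\le|v-x|\le\delta$. If $T$ is large and $\delta$ is small, then $H(v)$ and all values $\phi'(w)$ with $|w-v|\le h$ agree with $c_x\operatorname{sgn}(v-x)|v-x|^\alpha$ up to an arbitrarily small relative error. By (5.5) the same is true of $\bar\phi'(v)$. Also by (5.5),

$$|\bar\phi'(x)|\le Ch^\alpha\le CT^{-\alpha}|v-x|^\alpha .$$

Together with the first range, this proves the second assertion.

Finally, fix the $\delta$ which corresponds to $\epsilon=\frac12$, and let $|v-x|\ge\delta$. In this range $\operatorname{sgn}(v-x)\phi'(v)$ is bounded away from zero and $H$ is bounded. Moreover, $\phi'(x)=0$, and $\bar\phi'\to\phi'$ uniformly by (5.5). This proves the first assertion. □

### 5.5 Proof of Theorem 2.2

In case (a), pass to a subsequence along which $h=O(s)$. The monotone function $m'$ is differentiable almost everywhere. Hence, for almost every $x$, its oscillation on $[x-2h,x+2h]$ is $O(s)$.

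In case (b), all but countably many zeros of $m''$ are limits of other zeros. At such a point Rolle's theorem gives $m^{(j)}(x)=0$ for $2\le j\le k$. The oscillation is then $o(h^{k-1})=o(s)$.

Suppose that the assertion fails. Then there are a constant $R$ and a compact set $A\subset\mathcal E$ with $|A|>0$ on which the oscillation is at most $Rs$ for all $n\ge R$ in the sequence. It follows that $|\Delta_h\bar m|\le Csh$ on $A$. In case (b) this is a consequence of Lemma A.2(c). In case (a) it follows by subtracting the tangent at $x$ and using $\sum_i|W_i|\le C$ and $\Delta_h\ell_1=o(h^2)$.

By Lemma A.3(c), the unconditional probability of the event $\Delta_h\hat m(x)<-4sh$ is at least some $q>0$, for all $x\in A$ and large $n$. Since $\Delta_h\tilde m(x)\ge0$, this event forces $|\tilde m-\hat m|>sh$ at one of the points $x-h$, $x$, $x+h$. Integrating over $A_n=A\cap(A+h)\cap(A-h)$ gives

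$$q|A_n|\le3\int_AP\big(|\tilde m(x)-\hat m(x)|>sh\big)\,dx .$$

The right-hand side tends to zero by dominated convergence. But $|A_n|\to|A|>0$, because translation is continuous in $L^1$. This contradiction proves (a) and (b). The last assertion of the theorem follows from Theorem 2.1(b). □

### 5.6 Proof of Corollary 2.3

We first prove the following statement for any $m\in C^2$ which is not a polynomial of degree at most two.

**(∗)** Let $V_n$ be random variables. The convex estimate $\hat m-D+V_n$ is equivalent at every interior point with $m''>0$ if and only if (2.7) holds and $V_n=o_p(sh)$.

Sufficiency follows from Theorem 2.1(b). For necessity, note that the set $\{m''>0\}$ has positive measure, so Theorem 2.2(a) gives $nh^5\to\infty$. There are interior points with $0<m''(x_1)<m''(x_2)$. Equivalence at both of them gives $D(x_1)-D(x_2)=o_p(sh)$. By Theorem 2.1(a), this implies $nhb^4\to0$. Then $D(x_1)=o_p(sh)$, and hence $V_n=o_p(sh)$. This proves (∗).

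Now take $V_n=D(u_0)$. If (2.7) and (2.8) hold, then $D(u_0)=o_p(sh)$. It remains to show that $D(u_0)/(sh)\to\infty$ in probability if $u_0\in(0,1)$ and $m''(u_0)=0$.

Since $m''\ge0$, we also have $m'''(u_0)=0$. Thus $m'(u_0+Th)-m'(u_0-Th)=o(h^2)=o(s)$ for every $T$. By (5.2) and Lemmas A.2(c) and A.3(b), there is a constant $C$, independent of $T$, such that for large $n$

$$\frac{D(u_0)}{sh}\ge\int_0^T\Big(\frac{e'(u_0-th)-e'(u_0+th)}s-C\Big)_+dt\ \xrightarrow{\mathcal D}\ \int_0^T\big(\tau(u_0)(G'(-t)-G'(t))-C\big)_+dt .$$

The integrals of the last integrand over $[3j,3j+1]$, $j\ge1$, are i.i.d. with positive mean. The limit therefore tends to infinity almost surely as $T\to\infty$. □

### 5.7 Proof of Theorem 3.1

For $y>0$ and $j\in\mathbb Z$, let $A_j=\{v:jy\le m'(v)<(j+1)y\}$ and $p_j=|A_j|$. Every pair counted by $Q(y)$ lies in one of these sets or in two neighboring ones. Every pair $v<w$ within one set is counted. Hence

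$$\tfrac12\sum_jp_j^2\le Q(y)\le\tfrac32\sum_jp_j^2. \tag{5.10}$$

The Cauchy-Schwarz inequality has two consequences. First, $Q(y)\le3NQ(y/N)$ for $N\in\mathbb N$. Secondly, $Q(y)\ge cy$ for $y\le1$, because only $O(1/y)$ of the sets are nonempty.

*Upper bound.* Take $y=a$ and put $\xi=|g-m'|+a$. By Lemmas A.2(c) and A.3(a), $E\xi^2(v)\le Ca^2$. The integrand in (5.3) is at most $(\xi(v)+\xi(w)-|m'(v)-m'(w)|)_+$. Assigning each pair to the point with the larger value of $\xi$ gives

$$\|D\|_1\le2\int_0^1\xi(v)\,\big|\{w:|m'(w)-m'(v)|\le2\xi(v)\}\big|\,dv .$$

Let $p_j^*=\sup_{N\ge0}(2N+1)^{-1}\sum_{|i-j|\le N}p_i$. For $v\in A_j$, the set in braces is covered by the sets $A_i$ with $|i-j|\le\lceil2\xi(v)/a\rceil$. Its measure is therefore at most $7p_j^*\xi(v)/a$. The maximal inequality of Hardy and Littlewood (1930) states that $\sum_j(p_j^*)^2\le C\sum_jp_j^2$. Consequently,

$$E\|D\|_1\le Ca\sum_jp_jp_j^*\le Ca\sum_jp_j^2\le CaQ(a).$$

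*Lower bound.* Suppose that (3.1) fails. Pass to a subsequence along which $aQ(a)\ge csh$ and either $b/s\to\infty$ or $b=O(s)$. We shall find a set of pairs of measure at least $cQ(a)$ such that, for each pair in it, the integrand in (5.3) is at least $ca$ with probability at least some $q>0$. By (F), $\|D\|_1\ge caQ(a)$ then holds with probability bounded away from zero, which completes the proof of (a).

If $b/s\to\infty$, then $a=b$. Choose $N$ with $E_Z(Z-Z'-2/N)_+>0$, and take the pairs counted by $Q(b/N)$. They have measure at least $Q(b)/(3N)$. Uniformly over these pairs, $P(g(v)-g(w)\ge-2b/N)\to1$ by Chebyshev's inequality. On this event the integrand is at least $cb$.

If $b=O(s)$, then $a\asymp s$ and $Q(a)\ge c_2h$ for some $c_2>0$. Start with all pairs counted by $Q(a)$. If $(v,w)$ is such a pair, so is every pair inside $[v,w]$, and hence $w-v\le\sqrt{2Q(a)}$. The pairs with a point outside $I_h$ thus have measure at most $4h\sqrt{2Q(a)}=o(Q(a))$. Those with $w-v<c_2h/4$ have measure at most $Q(a)/4$. For each remaining pair, the integrand is at least

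$$g(v)-g(w)\ge e'(v)-e'(w)-Cs .$$

By Lemma A.3(c), this exceeds $a$ with probability at least $q$.

For (b), note that (3.1) and $Q(a)\ge ca$ imply $a^2=o(sh)$, which is (2.7). The assertion now follows from (a) and (∗) with $V_n=\|D\|_1$. □

### 5.8 Proof of Theorem 3.3

Put $L=\log h^{-1}$ and $\zeta_\nu=\sqrt{nh^{2\nu+1}}\,e^{(\nu)}$. The linear forms $\Lambda=\sum_ia_i\varepsilon_i$ used below have $O(nh)$ nonzero coefficients, each of order $O((nh)^{-1/2})$.

With probability tending to one, $\max_i|\varepsilon_i|\le n^{1/4}$. On this event, truncating the errors at $n^{1/4}$ and centering them changes every such form by $O(\sqrt{nh}\,n^{-3/4})=o(1)$. We may therefore use the modified errors, whose variance tends to $1$. By (2.2), $\sqrt L\,n^{1/4}(nh)^{-1/2}\to0$. Hence, for fixed $\lambda$ and $V=\sum_ia_i^2$,

$$\log E\exp(\lambda\sqrt L\,\Lambda)=\tfrac12\lambda^2L\,(V+o(1)). \tag{5.11}$$

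By the Gärtner-Ellis theorem [see Dembo and Zeitouni (1998), Theorem 2.3.6], a limiting cumulant generating function $\lambda^2V/2$ gives a large deviation principle with rate function $z^2/(2V)$. We apply this to $\Lambda/\sqrt L$, with speed $L$, along subsequences. For fixed $z>0$, and uniformly over forms with $V$ bounded away from zero, we obtain

$$P(\pm\Lambda>z\sqrt L)=\exp\{-L(z^2/(2V)+o(1))\}. \tag{5.12}$$

(a) Choose $\Gamma_1$ with $\Gamma<\Gamma_1<\liminf nh^5/L$. Divide $I_h$ into $O(L/h)$ cells of length at most $h/L$. By Lemma A.3(b), the variance of $\zeta_2/m''$ is at most $\Gamma/2+o(1)$ on $I_h$. By (5.12) and a union bound, with probability tending to one, $|\zeta_2|\le m''\sqrt{\Gamma_1L}$ at all endpoints of the cells.

Let $\chi$ be the average of $|\zeta_3|$ over a cell. Jensen's inequality and (5.11) give $E\exp(\sqrt L\,\chi)\le2\exp(CL)$. The largest of these averages is therefore $O_p(\sqrt L)$. Since $\zeta_2'=\zeta_3/h$, the largest oscillation of $\zeta_2$ over a cell is $O_p(L^{-1/2})$.

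It follows that $|e''|\le(1-c)m''$ on $I_h$ with probability tending to one. Outside $I_h$, $\sup|e''|=o_p(1)$ by Lemma A.3(a). By Lemma A.2(c), there is thus a $c_3>0$ such that $\hat m''\ge c_3$ on $[0,1]$ with probability tending to one. On this event (5.1) gives $0\le D\le\kappa_2b^2/c_3$, and (a) follows from (2.6).

(b) Choose constants with $\limsup nh^5/L<\Gamma_1<\Gamma_2<\Gamma_3<\Gamma$. As $\theta\to0$, $\theta^{-2}\Delta_\theta K\to K''$ in $L^2$. By Lemma A.3(b), there are therefore a $\theta\in(0,1)$ and a nondegenerate compact interval $J\subset(0,1)$ such that

$$\Lambda(v)=\frac{\sqrt{nh}\,\Delta_{\theta h}e(v)}{\theta^2m''(v)}$$

has variance at least $\Gamma_3/2$ for $v\in J$ and large $n$.

Take at least $c/h$ points of $J$ spaced $4h$ apart. The corresponding variables $\Lambda(v)$ are independent. By (5.12), each of them is below $-\sqrt{\Gamma_2L}$ with probability at least $h^{\Gamma_2/\Gamma_3+o(1)}$. With probability tending to one, this happens at one of the points. At that point Lemma A.2(c) gives

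$$\sqrt{nh}\,\Delta_{\theta h}\hat m(v)\le\theta^2m''(v)\big(\sqrt{\Gamma_1L}-\sqrt{\Gamma_2L}\big)+o(1)\le-c\sqrt L .$$

Every convex function $\phi$ satisfies $\Delta_{\theta h}\phi(v)\ge0$. Hence $4\|\phi-\hat m\|_\infty\ge-\Delta_{\theta h}\hat m(v)$, which proves (b). □
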